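# Iterated-logarithm rates for the inference of attractor stability by Gaussian Process Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term forecasting requires a model that knows how the system returns to its attractor. When the model is trained on one trajectory, this information comes from the initial transient. We determine how fast the Gaussian Process Ordinary Differential Equation (GPRODE) model extracts it when the attractor is a Diophantine torus with normal decay rates $\lambda_1<\dots<\lambda_n$. For the Matérn kernel of order $p-\frac12$, the $j$-th normal direction is learnt if $\lambda_j<p\lambda_1$ and is never learnt if $\lambda_j>p\lambda_1$. Below this threshold, the error after observation time $T$ is a negative power of the $r_j$-fold iterated logarithm of $T$, where $r_j$ is the number of multi-indices $\beta$ with $\beta\cdot\lambda<\lambda_j$. We obtain matching upper and lower bounds for the Jacobian and for the Lyapunov exponents. The lower bounds apply to every algorithm, even with noiseless continuous observations, and the number of logarithms cannot be reduced for $C^\infty$ systems. In particular, certifying stability takes a tower of $r_n$ exponentials when $n\ge2$. Every height $r_n\ge 2$ occurs already in $\mathbb R^4$.

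## 1 Introduction

The goal of this paper is to determine how much a single trajectory reveals about the stability of its attractor. The question arises from the GPRODE model of Padula, Girfoglio and Rozza [1], which, like [2], represents the drift $f$ of an autonomous equation by a Gaussian process. In [1] the training set is one trajectory, sampled more and more densely over a growing time interval, and the posterior mean is shown to converge to $f$ on the closure of that trajectory. The authors leave the Jacobian out of their variance equation because its convergence is not guaranteed, and they point out that the learnt dynamics may be unstable. We ask whether the Jacobian converges on the attractor, and how fast.

Rates for nonparametric estimation of the drift are known when the trajectories cover the domain of interest [3, 4]. Uniqueness of a continuous or analytic drift given one trajectory is studied in [5], where an example shows that the transient can matter. It is also well understood that data lying on an attractor leave the transverse dynamics undetermined, which can produce unstable models [6, 7, 8] and spurious Lyapunov exponents [9]. Fast modes are known to be hard to fit from generic decay data, because such data collapse onto a slow manifold [10]. We know of no earlier work that gives rates for the transverse derivatives recovered from a transient.

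We obtain such rates for attracting tori. Let $g$ be the difference of two drifts that explain the same data. Along the trajectory,
$$0=g(X(t))=a_0(\theta_t)+a_1(\theta_t)e^{-w_1t}+a_2(\theta_t)e^{-w_2t}+\cdots,$$
where $\theta_t$ winds around the torus and $w_1<w_2<\cdots$ are the positive values of $\beta\cdot\lambda$. After time $T$, the coefficient $a_0$ is known to accuracy $T^{-c}$, and this error masks the next term from time $C\log T$ onwards. Hence $a_1$ is effectively sampled on an arc of length about $\log T$, and is known only to a power of $1/\log T$. That error masks $a_2$ from time $C\log\log T$ onwards, and so on. We prove that GPRODE attains the rates suggested by this argument and that no method improves on them.

Several ingredients are classical. The expansion above rests on Sternberg's linearisation method [11] and is the Koopman expansion of [12]. The threshold on $\lambda_j/\lambda_1$ is analogous to the gap condition for the smoothness of invariant manifolds [13]. Recovering one direction at a time is reminiscent of Glaeser's iterated tangent spaces [14]. Bump functions that avoid the observed trajectories are used for lower bounds in [4]. Here such bumps must meet the trajectory, and the main step is to cancel their values on a hierarchy of time scales.

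The remainder of the paper is organised as follows. Section 2 gives the setting and the results, Section 3 works out an example, and Section 4 concludes. Appendices A and B contain the proofs of the upper and lower bounds.

| Symbol | Description |
|---|---|
| $m=d+n$ | State dimension, with $d$ the dimension of the torus $\mathcal A$ |
| $(\theta,y)$ | Coordinates near $\mathcal A=\{y=0\}$ |
| $\omega,\ \lambda_j$ | Frequency vector and normal decay rates |
| $T,\ B_N$ | Observation time and training set |
| $\ell_k$ | Iterated logarithms: $\ell_0=T$, $\ell_{k+1}=\log\ell_k$ |
| $r_j$ | Number of $\beta\in\mathbb N_0^n$ with $\beta\cdot\lambda<\lambda_j$ |
| $h(t)$ | Fill distance of $\{\omega u:0\le u\le t\}$ in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ |
| $p,\ s,\ \alpha$ | Kernel parameter, $s=p+\frac{m-1}2$, $\alpha=p-\frac32$ |
| $\bar a$ | Mean of a function $a$ on $\mathbb T^d$ |

Positive constants $c,C$ may depend on $f$, $X(0)$, $p$ and other fixed parameters, and may change from line to line. All estimates are for sufficiently large $T$.

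## 2 Methodology

### 2.1 GPRODE model near an attracting torus

We observe a solution of $\dot X=f(X)$ under two assumptions.

**Assumption 1.** The field $f\in C_c^\infty(\mathbb R^m,\mathbb R^m)$ has an invariant torus $\mathcal A$ of dimension $d\ge2$. Near $\mathcal A$ there are smooth coordinates in $\mathbb T^d\times\mathbb R^n$ in which
$$\dot\theta=\omega+O(|y|),\qquad \dot y=-\Lambda y+O(|y|^2),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$
The numbers $0<\lambda_1<\dots<\lambda_n$ are rationally independent, and $|k\cdot\omega|\ge c|k|^{-\kappa}$ for all $k\in\mathbb Z^d\setminus\{0\}$ and some $\kappa\ge d-1$.

By Proposition 1 below, the coordinates can be chosen so that both remainders vanish. We always use such coordinates.

**Assumption 2.** The trajectory converges to $\mathcal A$, so that for large $t$ it is given by
$$\theta_t=\theta_0+\omega t,\qquad y_i(t)=y_i^0e^{-\lambda_it},$$
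and $y_i^0\ne0$ for every $i$. The training set is $B_N=\{X(t_0),\dots,X(t_N)\}$, where $0=t_0<\dots<t_N=T$ and $t_{i+1}-t_i\le1/T$.

The condition on $y^0$ holds for almost every initial state in the basin. The sampling scheme $t_i=i/\sqrt N$ of [1] is included.

Fix an integer $p\ge2$, and let $K$ be the Matérn kernel of order $p-\frac12$. Its native space $H$ is $H^s(\mathbb R^m)$ with an equivalent norm [15], and it embeds in $C^{p-1,1/2}$. The kernel $e^{-|x-x'|}(1+|x-x'|)$ of [1] is the case $p=2$. The GPRODE drift is
$$\mu_N(x)=K(x,B_N)K(B_N,B_N)^{-1}f(B_N).$$
For equispaced times, $\tilde\mu_N$ denotes the same expression with forward differences in place of $f(B_N)$.

**Definition 1.** A field $\hat f$ with components in $H$ is *$R$-admissible* if $\|\hat f-f\|_H\le R$ and $|\hat f-f|\le R/T$ on $B_N$. Its *forecast* is the solution of $\dot E=\hat f(E)$, $E(T)=X(T)$. We write $\varsigma_1(t)\ge\dots\ge\varsigma_m(t)$ for the singular values of the derivative of its flow along the forecast, from time $T$ to time $T+t$.

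Both GPRODE drifts are $R$-admissible with $R$ independent of $N$. Indeed, $\mu_N$ is an orthogonal projection of $f$ that interpolates it on $B_N$. If $\varphi_t$ is the flow of $f$, then $\tilde\mu_N$ is the same projection of $\Psi=\int_0^1f\circ\varphi_{u\Delta t}\,du$, and $\|\Psi-f\|_H\le C\Delta t$.

The rates are expressed through the fill distance, which satisfies
$$c\,t^{-1/(d-1)}\le h(t)\le C\,t^{-1/\kappa}\qquad(t\ge1).\tag{1}$$
The lower bound follows by comparing volumes. The upper bound is the filling-time estimate of [16, 17].

### 2.2 Inference of the Jacobian

For $x\in\mathcal A$, the posterior standard deviation of the derivative of the Gaussian process in the $j$-th normal direction is
$$\sigma_{N,j}(x)=\sup\{|\partial_{y_j}g(x)|:\ \|g\|_H\le1,\ g|_{B_N}=0\}.$$
It is also the worst-case error of the interpolant for this derivative over the unit ball of $H$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

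1. *If $\lambda_j<p\lambda_1$, then*
$$c\,h(C\ell_{r_j})^{\alpha}\le\max_{\mathcal A}\sigma_{N,j}\le C\,h(c\,\ell_{r_j})^{\alpha}.$$
2. *If $\lambda_j>p\lambda_1$, then $\sigma_{N,j}\ge c$ everywhere on $\mathcal A$, for every training set taken from the trajectory.*

Equality $\lambda_j=p\lambda_1$ is excluded by Assumption 1. If $\kappa=d-1$, both sides of the first estimate have order $\ell_{r_j}^{-\alpha/(d-1)}$. For almost every $\omega$, any $\kappa>d-1$ is allowed, and both sides are $\ell_{r_j}^{-\alpha/(d-1)+o(1)}$. A smoother kernel raises the threshold and the power, but leaves the height $r_j$ unchanged.

### 2.3 Inference of Lyapunov exponents and stability

We call a field *indistinguishable from $f$* if its trajectory from $X(0)$ coincides with $X$ on $[0,T+1]$. Such a field produces the same samples, derivatives and forward differences as $f$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

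1. *Suppose $\lambda_n<p\lambda_1$ and $1\le R\le\ell_{r_n}^{\,\alpha/(2\kappa)}$. The forecast of every $R$-admissible field stays within $T^{-c}$ of $\mathcal A$ for all time, and for $j=1,\dots,n$,*
$$\limsup_{t\to\infty}\Big|\frac1t\log\varsigma_{d+j}(t)+\lambda_j\Big|\le CR\,h(c\,\ell_{r_j})^{\alpha+d/2}.$$
*This applies in particular to $\mu_N$ and $\tilde\mu_N$.*
2. *For every $j$ there is a smooth field $\hat f$, indistinguishable from $f$, with $\|\hat f-f\|_H\le1$ and*
$$\lim_{t\to\infty}\frac1t\log\varsigma_{d+j}(t)+\lambda_j\ \ge\ c\,h(C\ell_{r_j})^{\alpha+d/2}.$$

Thus, below the threshold, GPRODE is valid on an infinite horizon, and it recovers each exponent as accurately as the data allow. The next result concerns the signs of the exponents.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *Let $j\ge2$, let $R$ be large, and define $T$ by $\ell_{r_j}=R^c$ for a small enough $c>0$. There is a smooth field $\hat f$, indistinguishable from $f$, with $\|\hat f-f\|_H\le R$, that has an invariant torus within $C/T$ of $\mathcal A$ with a positive normal Lyapunov exponent.*
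2. *If $\lambda_j>p\lambda_1$, then for every $\lambda\in\mathbb R$ there is a field with components in $H$ that has the same trajectory on all of $[0,\infty)$, agrees with $f$ on $\mathcal A$, and has normal exponent $\lambda$ in place of $-\lambda_j$.*

Suppose that $n\ge2$, $\lambda_n<p\lambda_1$, and the drift is known a priori to within $R$ in $H$. By Theorem 2(1), the data certify stability once $\ell_{r_n}\ge R^C$. By Theorem 3(1), they do not when $\ell_{r_n}\le R^c$. The observation time needed is therefore a tower of exactly $r_n$ exponentials of a power of $R$.

In these lower bounds the competing field depends on $T$. The height is also attained on a single smooth system, whatever the method.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $j$. Let $\varepsilon(T)>0$ satisfy $\varepsilon(T)\ell_{r_j}^{\,S}\to0$ for every $S$, and let $\hat\lambda_T$ be any real-valued function of the arc observed on $[0,T]$. There is $f_*\in C_c^\infty$, arbitrarily $C^\infty$-close to $f$, whose trajectory from $X(0)$ converges to a smooth invariant torus with frequency $\omega$, and whose $j$-th decay rate $\lambda_j^*$ satisfies*
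$$|\hat\lambda_T-\lambda_j^*|\ge\varepsilon(T)\quad\text{along a sequence }T\to\infty.$$

Taking $\varepsilon=\exp(-\sqrt{\ell_{r_j}})$ shows that no estimator achieves a negative power of $\ell_{r_j-1}$ on every smooth system.

## 3 Applications

Consider $d$ Stuart–Landau oscillators,
$$\dot z_k=\Big(\frac{\lambda_k}2(1-|z_k|^2)+2\pi i\omega_k\Big)z_k,\qquad z_k\in\mathbb C,\quad k=1,\dots,d,$$
with the field cut off outside a large ball. The coordinates $\theta_k=\arg z_k/2\pi$ and $y_k=|z_k|^{-2}-1$ linearise the system exactly, and $n=d$. If $\lambda_d<2\lambda_1$, then $r_j=j$, so each further oscillator costs one further logarithm.

Now take $d=2$, $\omega=(1,\frac{1+\sqrt5}2)$ and $\lambda_1=1$, with the sampling $T=\sqrt N$. Then $h(t)\asymp1/t$ and $r_2=\lceil\lambda_2\rceil$, so every height from two upwards occurs in $\mathbb R^4$. Theorems 1–3 give the following sharp orders.

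| $\lambda_2$ | Kernel | Direction | $\max\sigma_{N,j}$ | Worst-case error in $\lambda_j$ |
|---|---|---|---|---|
| $\sqrt2$ | $p=2$ | $j=1$ | $(\log N)^{-1/2}$ | $(\log N)^{-3/2}$ |
| $\sqrt2$ | $p=2$ | $j=2$ | $(\log\log N)^{-1/2}$ | $(\log\log N)^{-3/2}$ |
| $\sqrt5$ | $p=2$ | $j=2$ | $1$ | not determined |
| $\sqrt5$ | $p=3$ | $j=2$ | $(\log\log\log N)^{-3/2}$ | $(\log\log\log N)^{-5/2}$ |

In all four cases, the drift itself is learnt on the torus at a polynomial rate in $N$, by Proposition 3. A small posterior variance on the attractor is therefore little evidence of correct stability.

## 4 Conclusion

We have determined the rates at which one trajectory reveals the linearised dynamics around an attracting Diophantine torus. GPRODE is rate-optimal below the spectral threshold, but the optimal rate loses one logarithm for every slower decay rate or harmonic. The obstruction lies in the data, so avoiding it requires further transients, forcing, or structural knowledge of the drift.

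The proofs use simple, real, non-resonant decay rates, and they concern the exact flow of the learnt field. Complex rates, time-stepping errors and chaotic attractors are not treated.

## A Theoretical analysis: upper bounds

### A.1 Preliminaries

We use three standard facts on $\mathbb T^d$.

**(F1) Sampling inequalities [18].** If $q>d/2$ and $Y\subset\mathbb T^d$ has sufficiently small fill distance $h$, then
$$\|a\|_\infty\le C\big(h^{q-d/2}\|a\|_{H^q}+\sup_Y|a|\big),\qquad \|a\|_{L^2}\le C\big(h^{q}\|a\|_{H^q}+\sup_Y|a|\big).$$

**(F2) Cohomological equations.** For smooth $a$, Fourier series give a smooth solution of $\omega\cdot\nabla\psi=a-\bar a$, with $\|\psi\|_\infty\le C\|a\|_{C^i}$ for any integer $i>\kappa+d$. If $b$ is smooth and $\lambda\ne\bar a$ is real, then $(\omega\cdot\nabla+\lambda-a)W=b$ has a smooth solution with
$$\|W\|_\infty\le e^{2\|\psi\|_\infty}\|b\|_\infty/|\lambda-\bar a|.$$
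To see this, substitute $W=e^\psi V$ and integrate the resulting constant-coefficient equation along the flow.

**(F3) Equidistribution.** Mollifying $a$ and applying (F2) gives
$$\Big|\frac1L\int_0^La(\theta+\omega t)\,dt-\bar a\Big|\le CL^{-c}\|a\|_{C^{1/2}}\qquad(L\ge1).$$

**Proposition 1.** *Under Assumption 1, there are smooth coordinates near $\mathcal A$ in which $\dot\theta=\omega$ and $\dot y=-\Lambda y$.*

*Proof.* We seek $\vartheta=\theta+O(|y|)$ and $z_j=y_j+O(|y|^2)$ with $f\cdot\nabla\vartheta=\omega$ and $f\cdot\nabla z_j=-\lambda_jz_j$. Put $\lambda_0=0$ for the components of $\vartheta$.

The remainders in Assumption 1 raise the order of vanishing in $y$. Hence the coefficient $u_\beta(\theta)$ of $y^\beta$ must solve an equation
$$(\omega\cdot\nabla+\lambda_j-\beta\cdot\lambda)u_\beta=b_\beta,$$
where $b_\beta$ depends only on coefficients of lower degree. Here $|\beta|\ge1$ if $j=0$ and $|\beta|\ge2$ otherwise, so $\lambda_j\ne\beta\cdot\lambda$ and (F2) applies.

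Borel's lemma now gives smooth functions that solve the equations up to errors $\rho_j$ which are flat at $y=0$. Adding $\int_0^\infty e^{\lambda_jt}\rho_j\circ\varphi_t\,dt$ removes the error. This integral is smooth and flat, because $\varphi_t$ contracts $|y|$ exponentially while its derivatives of any fixed order grow at most exponentially. Finally, $(\vartheta,z)$ is a diffeomorphism near $\mathcal A$. ∎

After rescaling $y$, we may assume that the chart contains $\{|y|\le2\}$ and that there is a time $t_*$ with the following properties: $X(t)=(\theta_t,y(t))$ for $t\ge t_*$, and $X([0,t_*])$ avoids $\{|y|\le1\}$. The formulas of Assumption 2 define $\theta_t$ and $y(t)$ for all real $t$. For functions supported in $\{|y|\le1\}$, Sobolev norms in the chart and in $\mathbb R^m$ are equivalent.

Throughout, $\chi$ is a smooth cutoff supported in the unit ball and equal to $1$ on the ball of radius $\frac12$. We list $\mathbb N_0^n$ as $\beta_0,\beta_1,\dots$ in order of increasing weight $w_k=\beta_k\cdot\lambda$. The weights are distinct, $\beta_0=0$ and $\beta_{r_j}=e_j$. If $k<r_j$, then $y^{\beta_k}$ involves only $y_1,\dots,y_{j-1}$.

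We also use the flow boxes
$$\Xi_t(\tau,\xi,\eta)=(\theta_{t+\tau}+\xi,\ e^{-\Lambda\tau}\eta),\qquad \tau\in\mathbb R,\quad \xi\in\omega^\perp,\quad \eta\in\mathbb R^n.$$
They lift to diffeomorphisms of $\mathbb R^m$ that differ from one another by translations.

### A.2 Proof of convergence: Jacobian

Let $\|g\|_H\le1$. If $w_k<p\lambda_1$, then $|\beta_k|\le p-1$, and we set $a_k=\partial_y^{\beta_k}g(\cdot,0)/\beta_k!$. These functions are bounded in $C^{1/2}(\mathbb T^d)$.

**Proposition 2.** *Let $w_k<p\lambda_1$ and $\gamma=(w_{k+1}-w_k)/2$. For large $t$,*
$$\Big\|g(X(\cdot))-\sum_{i\le k}a_i(\theta_\cdot)\,y(\cdot)^{\beta_i}\Big\|_{L^2(t,t+1)}\le Ce^{-(w_k+\gamma)t}.$$

*Proof.* For $W\in H^{(m+1)/2}(\mathbb R\times\mathbb R^{m-1})$ and $0<\epsilon<1$, we have
$$\|W(\cdot,z)-W(\cdot,0)\|_{L^2(\mathbb R)}\le C_\epsilon|z|^{1-\epsilon}\|W\|_{H^{(m+1)/2}}.\tag{2}$$
This follows from Fourier inversion in $z$ and the Cauchy–Schwarz inequality, because $|\zeta|^{2-2\epsilon}(1+|\zeta|)^{-m-1}$ is integrable on $\mathbb R^{m-1}$.

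The remainder of the Taylor polynomial of $g$ of degree $p-1$ in $y$ is
$$(p-1)\sum_{|\beta|=p-1}\frac{y^\beta}{\beta!}\int_0^1(1-u)^{p-2}\big[\partial_y^\beta g(\theta,uy)-\partial_y^\beta g(\theta,0)\big]\,du.$$
For $|\beta|=p-1$, the functions $(\partial_y^\beta g)\circ\Xi_t$, multiplied by a fixed cutoff, are bounded in $H^{(m+1)/2}$ uniformly in $t$. Moreover,
$$(\theta_{t+\tau},uy(t+\tau))=\Xi_t(\tau,0,uy(t)).$$
By (2), the remainder along the trajectory has $L^2(t,t+1)$ norm at most $C_\epsilon e^{-(p-\epsilon)\lambda_1t}$.

Since $p\lambda_1$ is itself a weight, $w_k+\gamma<w_{k+1}\le p\lambda_1$. We can therefore choose $\epsilon$ with $(p-\epsilon)\lambda_1\ge w_k+\gamma$. The remaining Taylor terms are $O(e^{-w_{k+1}t})$. ∎

**Proposition 3.** *Let $\|g\|_H\le1$ and $|g(X(t))|\le1/T$ on $[0,T]$. Then $\|g(\cdot,0)\|_{C^1(\mathbb T^d)}\le CT^{-c}$. If $\lambda_j<p\lambda_1$, then also*
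$$\|\partial_{y_j}g(\cdot,0)\|_\infty\le C\,h(c\,\ell_{r_j})^\alpha,\qquad \|\partial_{y_j}g(\cdot,0)\|_{L^2}\le C\,h(c\,\ell_{r_j})^{\alpha+d/2}.$$

*Proof.* We show by induction on $k$ that $\|a_k\|_\infty\le C\ell_k^{-c}$ whenever $w_k<p\lambda_1$.

For $t\in[T/2,T]$ we have $|a_0(\theta_t)|\le1/T+C|y(t)|\le C/T$. By (1) and Hölder continuity, $\|a_0\|_\infty\le CT^{-c}$. Since $a_0$ is bounded in $C^{1,1/2}$, interpolation gives the $C^1$ estimate.

Now let $k\ge1$, and suppose that $\|a_i\|_\infty\le C\ell_{k-1}^{-c_1}$ for all $i<k$, with $0<c_1\le1$. Take $\gamma$ from Proposition 2 and put
$$u=\frac{c_1\ell_k}{2(w_k+\gamma)}.$$
For $t\le2u$ we have $1/T\le\ell_{k-1}^{-c_1}\le e^{-(w_k+\gamma)t}$. Thus, for $t\in[u,2u-1]$, Proposition 2 gives
$$\|a_k(\theta_\cdot)\,y(\cdot)^{\beta_k}\|_{L^2(t,t+1)}\le Ce^{-(w_k+\gamma)t}.$$
By Assumption 2, $y(t)^{\beta_k}$ is a non-zero multiple of $e^{-w_kt}$. Hence $\|a_k(\theta_\cdot)\|_{L^2(t,t+1)}\le Ce^{-\gamma u}$.

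On a unit interval, a function bounded in $C^{1/2}$ has supremum at most a constant times the square root of its $L^2$ norm. Therefore
$$\sup_{u\le t\le2u}|a_k(\theta_t)|\le Ce^{-\gamma u/2}.\tag{3}$$
This arc has fill distance $h(u)$, so
$$\|a_k\|_\infty\le C\big(h(u)^{1/2}+e^{-\gamma u/2}\big)\le C\ell_k^{-c},$$
which completes the induction.

For $k=r_j$, the trace theorem bounds $a_k=\partial_{y_j}g(\cdot,0)$ in $H^q(\mathbb T^d)$ with $q=s-1-n/2=\alpha+d/2$. We apply (F1) to (3). By the lower bound in (1), the term $e^{-\gamma u/2}$ is smaller than any power of $h(u)$, and both estimates follow. ∎

For a limit cycle, the arc in (3) covers the whole attractor, and the same induction gives $\|a_k\|_\infty\le CT^{-c}$ at every step. The iterated logarithms thus require $d\ge2$.

### A.3 Proof of convergence: Lyapunov exponents

Each exponent must be estimated without using the faster directions, which are much less accurately known.

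**Proposition 4.** *Let $D=\operatorname{diag}(0,\dots,0,\lambda_1,\dots,\lambda_n)$ and let $\dot\Phi=(-D+P(t))\Phi$, $\Phi(0)=I$. If $P$ is continuous and $\sup\|P\|$ is small enough, then for $0\le j\le n$ the singular values of $\Phi(t)$ satisfy*
$$\big|\log(\varsigma_1\cdots\varsigma_{d+j})+(\lambda_1+\dots+\lambda_j)t\big|\le1+2\int_0^tb,\qquad b=\sum_{i\le d+j}|Pe_i|.$$

*Proof.* The product $\varsigma_1\cdots\varsigma_{d+j}$ is the norm of the $(d+j)$-th exterior power of $\Phi$. Multiply this power by $e^{(\lambda_1+\dots+\lambda_j)t}$. The result solves a linear equation with matrix $A+\hat P$, where $A$ is diagonal and $\hat P$ is induced by $P$.

The matrix $A$ annihilates $e_*=e_1\wedge\dots\wedge e_{d+j}$, and its other eigenvalues are at most $-\gamma$ for some fixed $\gamma>0$. Moreover $|\hat Pe_*|\le b$, and we may assume that $b$ and $\|\hat P\|$ are at most $\gamma/4$.

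Write a solution as $xe_*+v$ with $v\perp e_*$. Almost everywhere,
$$|\dot x|\le b|x|+\tfrac\gamma4|v|,\qquad \tfrac{d}{dt}|v|\le b|x|-\tfrac{3\gamma}4|v|.$$
Consequently, $V_\pm=|x|\pm|v|$ satisfy $\dot V_+\le2bV_+$ and $\dot V_-\ge-2bV_-$. The first inequality, applied to all unit initial vectors, bounds the norm from above. The second, applied to $e_*$, bounds it from below. ∎

*Proof of Theorem 2(1).* In the chart, write the admissible field as
$$(\dot\theta,\dot y)=(\omega,-\Lambda y)+G(\theta,y).$$
The difference $\hat f-f$ is $CR$-Lipschitz and the sampling gaps are at most $1/T$. Hence $|\hat f-f|\le CR/T$ on $X([0,T])$, and Proposition 3 applies to each component of $\chi(y)G/(CR)$.

Since $R=T^{o(1)}$, we can choose $\delta=T^{-c}$ with $\|G(\cdot,0)\|_{C^1}\le\delta^2$. By (1) and the bound on $R$,
$$\|\partial_yG(\cdot,0)\|_\infty\le CR\,h(c\,\ell_{r_n})^\alpha=o(1).$$
The derivative $DG$ is $\frac12$-Hölder with constant $CR$, so $\|DG\|=o(1)$ uniformly on the tube $|y|\le\delta$. On the boundary of the tube,
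$$\tfrac{d}{dt}|y|\le-\lambda_1\delta+o(\delta)+\delta^2<0.$$
The tube contains $X(T)$, so it contains the whole forecast.

In the tube, $|\dot\theta-\omega|\le2\delta$. On each time interval of length $\delta^{-1/2}$, the forecast therefore stays within $C\delta^{1/2}$ of an orbit of the linear flow on $\mathcal A$. Applying (F3) to $|\partial_{y_i}G(\cdot,0)|$ on successive intervals gives
$$\limsup_{t\to\infty}\frac1t\int_T^{T+t}|\partial_{y_i}G(E(u))|\,du\le\|\partial_{y_i}G(\cdot,0)\|_{L^1}+T^{-c}\le CR\,h(c\,\ell_{r_i})^{\alpha+d/2}.$$
Also, $|\partial_\theta G|\le T^{-c}$ in the tube. For $i\le j$, all these bounds are at most $CR\,h(c\,\ell_{r_j})^{\alpha+d/2}$.

We apply Proposition 4 with $P(t)=DG(E(T+t))$ to the indices $j$ and $j-1$, and subtract. Returning to Euclidean coordinates changes the singular values only by bounded factors. ∎

## B Theoretical analysis: lower bounds

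### B.1 Cancellation along the trajectory

**Proposition 5.** *Let $S\in\mathbb N$, $\tau\ge1$ and $u\in C^\infty(\mathbb R)$. There is $b\in C^\infty(\mathbb T^d)$ with $b(\theta_t)=u(t)$ for $0\le t\le\tau$ and*
$$\|b\|_{C^S}\le C\tau^{(\kappa+1)S}\|u\|_{C^S(\mathbb R)}.$$

*Proof.* Suppose that $l=\omega t+\xi$ is a non-zero integer vector, with $|t|\le\tau+2$ and $|\xi|\le\frac12$. Then $|t|\ge c$ and $|l|\le C\tau$. Since $d\ge2$, there is a non-zero integer vector $k\perp l$ with $|k|\le|l|$. Thus
$$|k||\xi|\ge|t|\,|k\cdot\omega|\ge c|k|^{-\kappa},$$
and so $|\xi|\ge c\tau^{-\kappa-1}$.

It follows that $(t,\xi)\mapsto\theta_t+\xi$ is injective on $[-1,\tau+1]\times\{\xi\in\omega^\perp:|\xi|\le\rho\}$, with $\rho=c\tau^{-\kappa-1}$ for a smaller $c$. On its image, define $b$ as $u(t)\chi(\xi/\rho)$ times a cutoff in $t$ that equals $1$ on $[0,\tau]$. Elsewhere set $b=0$. ∎

The next proposition is the source of the tower. It shows that a signal which starts at time $C_0\ell_r$, and decays faster than the first $r$ monomials, can be hidden by those monomials until time $T$.

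**Proposition 6.** *Fix $r\ge1$, $S\in\mathbb N$ and $w>w_{r-1}$. There is $C_0\ge2$ with the following property for large $T$. Suppose that $F\in C^\infty([0,\infty))$ vanishes on $[0,C_0\ell_r]$ and that $|F^{(i)}(t)|\le Ae^{-wt}$ for $i\le S$. Then there are $b_0,\dots,b_{r-1}\in C^\infty(\mathbb T^d)$ with $\|b_k\|_{C^S}\le A\ell_k^{-2}$ and*
$$F(t)+\sum_{k<r}b_k(\theta_t)\,y(t)^{\beta_k}=0\qquad(0\le t\le T+1).$$

*Proof.* Let $\gamma$ be the smallest gap in the sequence $w_0<\dots<w_{r-1}<w$. Choose $C_0\ge2$ with $\gamma C_0\ge(\kappa+1)S+3$, and put $\tau_k=C_0\ell_k$.

We construct $b_{r-1},\dots,b_0$ in this order, so that
$$F_k(t)=F(t)+\sum_{k\le i<r}b_i(\theta_t)\,y(t)^{\beta_i}$$
vanishes on $[0,\tau_k]$. This holds for $F_r=F$.

Given $F_{k+1}$, let $u(t)=-F_{k+1}(t)/y(t)^{\beta_k}$ for $t\ge0$, and $u(t)=0$ for $t<0$. Its derivatives up to order $S$ are bounded by $CAe^{-\gamma t}$, and it vanishes for $t\le\tau_{k+1}$. Hence
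$$\|u\|_{C^S(\mathbb R)}\le CAe^{-\gamma\tau_{k+1}}=CA\,\ell_k^{-\gamma C_0}.$$
Proposition 5, applied on $[0,\tau_k]$, gives $b_k$ such that $F_k$ vanishes there and
$$\|b_k\|_{C^S}\le CA\,\tau_k^{(\kappa+1)S}\ell_k^{-\gamma C_0}\le CA\,\ell_k^{-3}\le A\ell_k^{-2}.$$
Finally, $\tau_0\ge T+1$. ∎

**Proposition 7.** *Let $\tau\ge1$ and $h=h(2\tau)$. There is a smooth $a:\mathbb T^d\to[0,1]$ with $a(\theta_t)=0$ for $0\le t\le\tau$ and $\|a\|_{C^i}\le C_ih^{-i}$ for all $i$. It can be chosen to satisfy either of the following:*

1. *$\max a=1$ and $|\operatorname{supp}a|\le Ch^d$;*
2. *$\bar a\ge\frac12$.*

*Proof.* Let $Y=\{\theta_t:0\le t\le\tau\}$.

1. Take a bump of radius $h/2$ centred at a point at distance at least $h$ from $Y$.
2. Let $V$ be the open $h/2$-neighbourhood of $Y$, and let $\theta^*$ be at distance $h$ from $\{\omega t:|t|\le\tau\}$. Then $\theta^*\notin V-V$, so $V$ and $V+\theta^*$ are disjoint and $|V|\le\frac12$. Mollify the indicator function of $\mathbb T^d\setminus V$ at scale $h/4$. ∎

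Fix $j$, put $r=r_j$, and fix an integer $S\ge s$. Take $C_0$ from Proposition 6 with $w=\lambda_j$. Take $a$ from Proposition 7 with $\tau=C_0\ell_r$, so that $h=h(2C_0\ell_r)$.

Proposition 6 applies to $F(t)=a(\theta_t)y_j(t)$ with $A=Ch^{-S}$. With the resulting functions $b_k$, define
$$g(\theta,y)=\chi(y/h)\Big(a(\theta)y_j+\sum_{k<r}b_k(\theta)y^{\beta_k}\Big).\tag{4}$$

**Proposition 8.** *The function (4) is smooth, vanishes on $X([0,T+1])$, and satisfies $\partial_{y_j}g=a$ on $\mathcal A$. Its $H$ norm is at most $Ch^{-\alpha}$ in case 1 of Proposition 7, and at most $Ch^{-\alpha-d/2}$ in case 2.*

*Proof.* Only the norm bounds need proof. The derivatives of order $i$ of $\chi(y/h)a(\theta)y_j$ are $O(h^{1-i})$, and its support has measure at most $Ch^n|\operatorname{supp}a|$. Interpolation between $L^2$ and $H^S$ bounds its $H$ norm by
$$Ch^{1-s+n/2}|\operatorname{supp}a|^{1/2}=Ch^{-\alpha-d/2}|\operatorname{supp}a|^{1/2}.$$
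The other terms have $C^S$ norm at most $Ch^{-2S}\ell_{r-1}^{-2}$. This tends to zero, because $h^{-1}\le C\ell_r=C\log\ell_{r-1}$ by (1). ∎

### B.2 Directions beyond the threshold

**Proposition 9.** *If $\lambda_j>p\lambda_1$, there is $g\in H$, supported in $\{|y|\le1\}$, that vanishes on $X([0,\infty))\cup\mathcal A$ and satisfies $dg=dy_j$ on $\mathcal A$.*

*Proof.* Choose $\phi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\phi(t-k)=1$. Put $\rho_k=\epsilon e^{-\lambda_1k}$ for a small fixed $\epsilon>0$. For large integers $k$, define a function on $\mathbb R^d\times\mathbb R^n$ by
$$U_k\big(\Xi_k(\tau,\xi,\eta)\big)=\phi(\tau)\,y_j(k+\tau)\,\chi\Big(\frac{(\xi,\ \eta-y(k))}{\rho_k}\Big),$$
and let $u_k=\sum_{l\in\mathbb Z^d}U_k(\cdot+l,\cdot)$ be its periodisation.

The derivatives of $U_k$ of order $i$ are $O(e^{-\lambda_jk}\rho_k^{-i})$. Its support has bounded diameter and measure $O(\rho_k^{m-1})$. By interpolation,
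$$\|u_k\|_H\le Ce^{-\lambda_jk}\rho_k^{(m-1)/2-s}\le Ce^{-(\lambda_j-p\lambda_1)k}.$$
Thus $u=\sum_{k\ge k_0}u_k$ converges in $H$, and hence in $C^1$. Each $u_k$ vanishes near $\mathcal A$, so $u=0$ and $du=0$ on $\mathcal A$.

Suppose that the term $l$ of $u_k$ is non-zero at $X(t)$. Then, for some $(\tau,\xi,\eta)$ in the support,
$$\omega(t-k-\tau)+l=\xi,\qquad e^{-\lambda_1(t-k-\tau)}=\eta_1/y_1(k)=1+O(\epsilon).$$
These relations force $|l|=O(\epsilon)$, and so $l=0$. Therefore $u_k(X(t))=\phi(t-k)y_j(t)$, and $u(X(t))=y_j(t)$ for $t\ge k_0+1$.

Take $g=\chi(y/\rho)(y_j-u)$, with $\rho\le1$ so small that $X([0,k_0+1])$ avoids $\{|y|\le\rho\}$. ∎

### B.3 Proofs of the remaining results

The smooth fields constructed below have, near $\mathcal A$, the form
$$\dot\theta=\omega,\qquad \dot y_i=-\lambda_iy_i\ \ (i\ne j),\qquad \dot y_j=-\lambda_jy_j+\sum_{k\le r}a_k(\theta)y^{\beta_k},\tag{5}$$
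where $r=r_j$, the $a_k$ are smooth, and $y^{\beta_r}=y_j$.

Suppose that $\lambda_j-\bar a_r\notin\{w_0,\dots,w_{r-1}\}$. By (F2), we can solve
$$\omega\cdot\nabla\psi=a_r-\bar a_r,\qquad (\omega\cdot\nabla+\lambda_j-w_k-a_r)W_k=a_k\quad(k<r).$$
Direct differentiation then shows that
$$\zeta=y_j-\sum_{k<r}W_k(\theta)y^{\beta_k}\quad\text{satisfies}\quad\frac{d}{dt}\big(e^{-\psi}\zeta\big)=-(\lambda_j-\bar a_r)\,e^{-\psi}\zeta.\tag{6}$$
Replacing $y_j$ by $e^{-\psi}\zeta$ thus linearises (5). The system has the smooth invariant torus $\{y=W_0(\theta)e_j\}$, on which the decay rate $\lambda_j$ has become $\lambda_j-\bar a_r$ and the other rates are unchanged.

*Proof of Theorem 1.*

1. If $\|g\|_H\le1$ and $g$ vanishes on $B_N$, then $|g|\le C/T$ on $X([0,T])$. Proposition 3 gives the upper bound. For the lower bound, normalise the function (4) in case 1 of Proposition 7.
2. Normalise the function of Proposition 9. ∎

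*Proof of Theorem 2(2).* Take (4) in case 2, and let
$$\hat f=f+\epsilon g\,\partial_{y_j},\qquad\epsilon=c\,h^{\alpha+d/2}.$$
By Proposition 8, $\|\hat f-f\|_H\le1$ for small $c$, and $\hat f$ is indistinguishable from $f$.

On $\{|y|\le h/2\}$, this field has the form (5) with $a_r=\epsilon a$ and $a_k=\epsilon b_k$ for $k<r$. For $t\ge T$, the coefficient of $y_j$ is at most $-\lambda_j/2$, and the other terms in $\dot y_j$ are $O(h^{-S}T^{-2}+e^{-\lambda_1T})$. Hence the forecast remains in $\{|y|\le1/T\}$, which lies inside this region.

By (6), the $j$-th normal exponent is $-\lambda_j+\epsilon\bar a\ge-\lambda_j+\epsilon/2$. The order of the exponents is preserved because $\epsilon\to0$. ∎

*Proof of Theorem 3.*

1. Use the same field with $\epsilon=4\lambda_j$. By (1),
$$\|\hat f-f\|_H\le C\ell_r^{(\alpha+d/2)/(d-1)}\le R$$
if the constant $c$ in the statement is small. Since $\lambda_j-\epsilon\bar a\le-\lambda_j$, formula (6) applies and gives a torus with a normal exponent of at least $\lambda_j$.

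   It remains to check that this torus lies in the region where (5) is valid. As $j\ge2$, we have $r\ge2$, so (F2) gives $\|\psi\|_\infty\le Ch^{-C}\le C\ell_r^{\,C}=o(\log T)$. Therefore
$$\|W_0\|_\infty\le Ce^{2\|\psi\|_\infty}\|b_0\|_\infty\le T^{o(1)}h^{-S}T^{-2}\le1/T<h/2.$$

2. Take $f+(\lambda+\lambda_j)g\,\partial_{y_j}$, with $g$ from Proposition 9. It has the same trajectory and the same values on $\mathcal A$. Its linearisation along $\mathcal A$ differs only in that $-\lambda_j$ is replaced by $\lambda$. ∎

*Proof of Theorem 4.* We use a diagonal construction of the kind that is standard for slow-rate results [19]. For $\mathbf a=(a_0,\dots,a_r)\in C^\infty(\mathbb T^d)^{r+1}$, put
$$f_{\mathbf a}=f+\chi(y)\sum_{k\le r}a_k(\theta)y^{\beta_k}\,\partial_{y_j}.$$
Fix a small $\epsilon_0>0$ with $w:=\lambda_j-\epsilon_0>w_{r-1}$. If $\|\mathbf a\|_\infty\le\epsilon_0$, the trajectory of $f_{\mathbf a}$ from $X(0)$ has the same coordinates $\theta_t$ and $y_i(t)$, $i\ne j$, as that of $f$. It eventually stays in $\{|y|\le\frac12\}$, where (5) holds. By (6), it converges to a torus with $j$-th decay rate $\lambda_j-\bar a_r$. Along it, $\zeta(t)$ and each of its derivatives are $O(e^{-wt})$.

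Given such an $\mathbf a$, an integer $S$ and a large $T$, take $a$ as in case 2 of Proposition 7, with $\tau=C_0\ell_r$. Apply Proposition 6 to $F(t)=a(\theta_t)\zeta(t)$, defined as zero for $t\le t_*$. The function
$$a\zeta+\sum_{k<r}b_ky^{\beta_k}=:\sum_{k\le r}a_k'y^{\beta_k}$$
then vanishes along this trajectory for $t_*\le t\le T$. Its coefficients satisfy
$$\bar a_r'\ge\tfrac12,\qquad \|\mathbf a'\|_{C^S}\le C(\mathbf a,S)\,\ell_r^{\,S}.$$
Hence $f_{\mathbf a}$ and $f_{\mathbf a+8\varepsilon(T)\mathbf a'}$ generate the same arc on $[0,T]$, while their $j$-th decay rates differ by between $4\varepsilon(T)$ and $8\varepsilon(T)$. The estimator errs by at least $2\varepsilon(T)$ on one of them. Moreover, $\varepsilon(T)\|\mathbf a'\|_{C^S}\to0$ as $T\to\infty$.

Start from $\mathbf a^{(0)}=0$. At step $i\ge1$, use $S=S_0+i$, and choose $T_i$ so large that
$$8\varepsilon(T_i)\|\mathbf a'\|_{C^S}\le2^{-i}\epsilon_0$$
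and, for $i\ge2$, also $T_i\ge T_{i-1}+1$ and $\varepsilon(T_i)\le\varepsilon(T_{i-1})/16$. Let $\mathbf a^{(i)}$ be a candidate on which $\hat\lambda_{T_i}$ errs by at least $2\varepsilon(T_i)$.

The sequence converges in $C^\infty$ to some $\mathbf a^*$ with $\|\mathbf a^*\|_{C^{S_0}}\le\epsilon_0$. All perturbations after step $i$ vanish on the arc observed up to time $T_i$, so they leave $\hat\lambda_{T_i}$ unchanged. Together they change the decay rate by at most
$$8\sum_{i'>i}\varepsilon(T_{i'})<\varepsilon(T_i).$$
Thus, for $f_*=f_{\mathbf a^*}$, the error at every $T_i$ is at least $\varepsilon(T_i)$. Taking $S_0$ large and $\epsilon_0$ small places $f_*$ in any prescribed $C^\infty$ neighbourhood of $f$. ∎
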